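# A STAGGERED POTENTIAL FOR DISTANCE-AWARE ADAGRAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distance-aware AdaGrad (DA-AdaGrad) shortens a coordinate's step as gradients accumulate and lengthens it as the coordinate moves away from its starting value. Its step sizes are therefore not monotone. The existing proof of its regret bound handles this with two summations by parts and an estimate of the positive variation of the adaptive denominator. We show that all three steps can be omitted. The proof uses a **staggered potential**, which weights the squared distance to the comparator by the previous gradient scale divided by the current displacement factor. A three-line estimate for one round then telescopes to the stated bound. The argument needs no auxiliary lemma, keeps every constant, and treats zero and positive numerical offsets together.

## 1 INTRODUCTION

Regret bounds for gradient methods usually come from tracking a weighted squared distance to a comparator (Zinkevich, 2003). For AdaGrad, the weight is the adaptive denominator (Duchi et al., 2011). Since this denominator never decreases, each change in it can be charged to the largest squared distance along the trajectory.

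DA-AdaGrad, proposed by Anonymous (2026), gives up this monotonicity. The main theorem of that paper shows that a bound of AdaGrad type nevertheless holds. It appears as Theorem 5.1 for offset $\varepsilon=0$ and as Theorem C.1 for $\varepsilon>0$. Its proof sums the one-round inequalities by parts and keeps the positive increments of the denominator. One lemma bounds these increments. Another sums by parts again to identify the result with the coefficient in the theorem.

We avoid these steps by changing the weight. The denominator is a ratio of two nondecreasing sequences. Advancing only the lower sequence produces a number that is at most both the old and the new denominator. With that number as the weight, the costs of the individual rounds add up to exactly the required coefficient.

This note makes two contributions.

- We prove the DA-AdaGrad regret bound at full strength with one telescoping sum. The only outside facts used are the subgradient inequality and the fact that clipping to an interval does not increase the distance to a point of that interval.
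- We obtain both versions of the theorem from the same calculation, including rounds with a zero accumulator. No limit in $\varepsilon$ is needed.

## 2 RELATED WORK

The closest argument is Appendix D of Anonymous (2026), which is the only earlier proof of the theorem that we know. The algorithm and the bound are due to that paper. So is the factorization of the denominator into two monotone sequences (its equation (72)), which it uses to estimate positive variation. We use the same factorization to define a potential, and the variation never has to be considered.

The one-round inequality for projected gradient steps is classical (Zinkevich, 2003). Duchi et al. (2011, Proposition 3) give a regret decomposition for changing metrics. Applied to DA-AdaGrad, it leaves a sum of signed denominator increments, and bounding that sum is the purpose of the two lemmas of Anonymous (2026). We instead follow the amortized style surveyed by Bansal & Gupta (2017). Their analysis of decreasing steps weights the squared distance by the previous inverse step size. Our weight reduces to that choice when the displacement factor is constant.

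Other methods also have step sizes that are ratios of nondecreasing sequences. The DoG analysis removes the increasing factor by multiplying each round's regret by it (Ivgi et al., 2023, Lemma 1). AdaGrad++ similarly has a guarantee for a weighted average of its iterates (Tao et al., 2026). GradaGrad changes only one of its two sequences per round, and its analysis builds on the decomposition of Duchi et al. (Defazio et al., 2022). Here both sequences may change at once, and placing the increasing factor in the potential leaves the regret unweighted.

## 3 PRELIMINARIES

Let $\mathcal W=\prod_{i=1}^d I_i$ be a product of closed intervals, let $f_1,\dots,f_T:\mathcal W\to\mathbb R$ be convex, and let $w_1,w^\star\in\mathcal W$. Fix $\eta>0$ and $\gamma,\varepsilon\ge0$. Given $g_t\in\partial f_t(w_t)$, DA-AdaGrad forms

$$
A_{t,i}=\sum_{s=1}^t g_{s,i}^2,\qquad
q_{t,i}=\sqrt{1+\gamma\max_{1\le s\le t}(w_{s,i}-w_{1,i})^2},\qquad
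h_{t,i}=\sqrt{\varepsilon+\frac{A_{t,i}}{q_{t,i}^2}},
\tag{1}
$$

and updates

$$
w_{t+1,i}=\Pi_{I_i}\!\left(w_{t,i}-\eta\,\frac{g_{t,i}}{h_{t,i}}\right).
\tag{2}
$$

The formula for $q_{t,i}$ also applies at $t=T+1$. The denominator $h_{t,i}$ vanishes only if $\varepsilon=A_{t,i}=0$. In that case $g_{t,i}=0$, and we read $g_{t,i}/h_{t,i}$ and $g_{t,i}^2/h_{t,i}$ as zero. This is the zero-update convention of the original theorem.

The regret and the coordinatewise radii are

$$
R_T=\sum_{t=1}^T\big(f_t(w_t)-f_t(w^\star)\big),\qquad
D_i=\max_{1\le t\le T+1}|w_{t,i}-w_i^\star|.
$$

## 4 THE STAGGERED POTENTIAL

This section explains the choice of weight. Consider one coordinate, omit its index, and write $e_t=w_t-w^\star$.

In the usual one-round inequalities, $e_t^2$ appears twice: with coefficient $-h_{t-1}$ in round $t-1$, and with coefficient $h_t$ in round $t$. We would like to cancel an amount $k_te_t^2$ between these rounds. This requires $k_t\le h_{t-1}$. To bound the remainder $(h_t-k_t)e_t^2$ by $(h_t-k_t)D^2$, we also need $k_t\le h_t$.

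Write $h_t=z_t/q_t$, where $z_t=\sqrt{A_t+\varepsilon q_t^2}$. Both $z_t$ and $q_t$ are nondecreasing, so updating them one at a time meets both requirements:

$$
h_{t-1}=\frac{z_{t-1}}{q_{t-1}}
\;\ge\;
\underbrace{\frac{z_{t-1}}{q_t}}_{k_t}
\;\le\;
\frac{z_t}{q_t}=h_t .
$$

We call $k_te_t^2$ the *staggered potential*.

## 5 THEORETICAL RESULTS

The general bound uses the coefficients

$$
U_i=h_{T,i}+\sum_{t=1}^{T-1}h_{t,i}\left(1-\frac{q_{t,i}}{q_{t+1,i}}\right),\qquad
S_i=\sum_{t=1}^T\frac{g_{t,i}^2}{h_{t,i}}.
\tag{3}
$$

For the zero-offset version, let $a_{t,i}=\sqrt{A_{t,i}}$, with $a_{0,i}=0$, and set

$$
P_\gamma=\sum_{(t,i):\,g_{t,i}\ne0}D_i^2\,\frac{a_{t,i}-a_{t-1,i}}{q_{t,i}},\qquad
Q_\gamma=\sum_{(t,i):\,g_{t,i}\ne0}q_{t,i}\,\frac{g_{t,i}^2}{a_{t,i}}.
\tag{4}
$$

**Theorem 5.1** (Regret of DA-AdaGrad; Anonymous, 2026, Theorems 5.1 and C.1)**.** *For all $\eta>0$, $\gamma\ge0$ and $\varepsilon\ge0$, the update (2) gives*

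$$
R_T\le\frac1{2\eta}\sum_{i=1}^dD_i^2U_i+\frac\eta2\sum_{i=1}^dS_i.
\tag{5}
$$

*When $\varepsilon=0$, this reads*

$$
R_T\le\frac{P_\gamma}{2\eta}+\frac{\eta Q_\gamma}{2}.
\tag{6}
$$

The whole proof is in Appendix A and can be read without Section 4.

At $\gamma=0$ we have $q_{t,i}=1$ and $U_i=\sqrt{\varepsilon+A_{T,i}}$, which is the diagonal AdaGrad bound. The fixed-trajectory comparisons of Anonymous (2026) concern the coefficients $P_\gamma$ and $Q_\gamma$, so they apply unchanged.

**What makes the proof simpler?** Both proofs are elementary, and both use convexity, the one-round projection inequality, and the monotonicity of $z_t$ and $q_t$. Table 1 lists what each needs beyond these.

Table 1: **The remaining steps in the two proofs.** References in the middle column are to Anonymous (2026).

| Task | Original proof | This proof |
|---|---|---|
| Combine the rounds | Summation by parts, then positive parts (equation (76)) | The potential telescopes |
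| Handle non-monotone steps | Positive-variation bound (Lemma D.2) | $k_t,k_{t+1}\le h_t$ |
| Reach $U_i$ | Second summation by parts, with a $\sqrt\varepsilon$ boundary term (Lemma D.1) | $\sum_t(h_t-k_t)$ is the defining sum (3) |
| Reach $P_\gamma$ | Lemma D.1 again, at $\varepsilon=0$ (Section D.3) | $D^2(h_t-k_t)$ is the summand in (4) |

Setting $\gamma=0$ shortens none of the inequality chains in Appendix A. The proof for DA-AdaGrad thus has the same steps as the potential proof for ordinary AdaGrad.

## 6 CONCLUSION

The regret bound for DA-AdaGrad follows from one telescoping sum once the two factors in its denominator are evaluated one round apart. The proof of (5) uses only their monotonicity. It therefore applies to any projected coordinatewise update whose denominator is a ratio $z_t/q_t$ of positive nondecreasing sequences. Like the original theorem, it does not cover the momentum variants DA-AdamW and DA-AMSGrad.

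## A PROOF OF THE REGRET BOUND

*Proof of Theorem 5.1.* Fix a coordinate and omit its index. Let $z_0=0$ and $z_t=q_th_t=\sqrt{A_t+\varepsilon q_t^2}$ for $1\le t\le T$. For $1\le t\le T+1$, put

$$
e_t=w_t-w^\star,\qquad k_t=\frac{z_{t-1}}{q_t}.
$$

Since $z_t$ and $q_t$ are nondecreasing, both $k_t$ and $k_{t+1}$ lie in $[0,h_t]$ for $t\le T$. Projection does not increase the distance to $w^\star$, and $e_t^2\le D^2$. Hence

$$
\begin{aligned}
k_{t+1}e_{t+1}^2
&\le h_t\,(e_t-\eta g_t/h_t)^2\\
&=h_te_t^2-2\eta g_te_t+\eta^2g_t^2/h_t\\
&\le k_te_t^2+(h_t-k_t)D^2-2\eta g_te_t+\eta^2g_t^2/h_t .
\end{aligned}
$$

If $h_t=0$, every term here is zero. Summing over $t$, with $k_1=0$ and $k_{T+1}\ge0$, gives

$$
\sum_{t=1}^Tg_te_t\le\frac{D^2}{2\eta}\sum_{t=1}^T(h_t-k_t)+\frac\eta2\sum_{t=1}^T\frac{g_t^2}{h_t}.
\tag{7}
$$

Because $k_1=0$ and $k_{t+1}=h_tq_t/q_{t+1}$, the two sums on the right are $U$ and $S$ as defined in (3). The subgradient inequality gives $R_T\le\sum_i\sum_tg_{t,i}e_{t,i}$, so adding (7) over the coordinates proves (5).

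If $\varepsilon=0$, then $z_t=a_t$. The summands on the right of (7) are then $(a_t-a_{t-1})/q_t$ and $q_tg_t^2/a_t$ when $g_t\ne0$, and both are zero otherwise. This is (6). $\square$
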